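# Combining Observational and Experimental Data at the Efficiency Bound: Beyond a 50% Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Gui (2024) shows that confounded observational data can reduce the variance of an experimental estimate by up to 50% when observed covariates predict the treatment. In the same model, I determine the smallest attainable variance at every distribution with finite second moments, and I construct one estimator that always attains it. No density or smoothness condition is needed. Hidden confounding turns out to be a source of precision. Whenever it biases the observational regression, the new estimator improves on Gui's by an explicit margin, whatever the error distribution. With jointly normal data the variance reduction can approach two thirds, and in general it can reach 100%. When the error is normal and the assignment algorithm sees a normal component of it, I find the exact largest gain. The 50% ceiling holds if and only if that component carries at most half of the error variance.

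## 1 Introduction

A platform that randomizes prices or advertisements for a small share of its users usually leaves the other users to its production algorithm. The records from the algorithm are plentiful, but the algorithm responds to information that the analyst does not see. How much can these records add to the experiment?

Gui (2024) gives an answer for a linear model in which both groups of users come from one population. He treats the observed inputs of the algorithm as imperfect instruments and uses the experiment to correct their bias. His Theorem 1 shows that the resulting GMM estimator has asymptotic variance

$$
\frac{\sigma^2}{n_E}\Big[\operatorname{Var}(X\mid E)+\pi_O\operatorname{Var}(\gamma'Z)\Big]^{-1}. \tag{1}
$$

Here $n_E$ is the size of the experiment, $\pi_O$ is the observational share of the data, $\gamma'Z$ is the first-stage prediction of the treatment $X$, and $\sigma^2$ is the error variance. If $X$ has the same variance in both samples, (1) is at least half the variance of least squares on the experiment alone.

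This paper replaces (1) by the optimal variance. The idea is that subtracting the true treatment effect makes the entire distribution of outcomes and covariates agree across the two samples. Gui's estimator uses one covariance of this distribution. Its other features are informative when the algorithm responds to the unobserved error.

Table 1 summarizes the gains. The efficiency ratio is the variance of experiment-only least squares divided by that of the combined estimator.

**Table 1: Efficiency ratios**

| Estimator and setting | Efficiency ratio |
|---|---|
| Gui (2024) | $1+\pi_OR^2$ |
| This paper, any distribution satisfying Gui's assumptions | at least $1+\pi_O(R^2+\rho^2/7)$ |
| This paper, jointly normal data | $1+\pi_O(R^2+2\rho^2)$ |
| This paper, normal signal and noise, most informative assignment rule | $1+\pi_O\big[R^2+(1-R^2)\max_{j\ge0}(j+1)\kappa^j\big]$ |

*Note:* The treatment has the same mean and variance in both samples. $R^2$ is the first-stage R-squared, $\rho$ is the observational correlation between treatment and error, and $\kappa$ is the share of the error variance that the algorithm sees.

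Section 2 discusses earlier work, and Section 3 states the model. Section 4 constructs the estimator. Section 5 establishes its optimality and measures the gain. Section 6 treats nonlinear models, Section 7 gives numerical values, and Section 8 concludes. Proofs are in the Appendix.

## 2 Literature Review

One line of research links an experiment to confounded data by restricting outcome means. Kallus et al. (2018) and Yang et al. (2020) model the confounding bias parametrically, and Li (2024) derives efficiency bounds for general restrictions on the outcome mean function. Li and Luedtke (2023) and Graham et al. (2024) study sources that share conditional distributions of observed variables. In Gui's model the shared object is the distribution of a residual that depends on the unknown effect, and the assignment rule is unrestricted.

The closest general result is due to Poirier (2017). He derives the efficiency bound under independence restrictions and attains it, under regularity conditions, with a growing number of covariance conditions. Gui's model is such a restriction. For smooth densities and samples of comparable size, the information formula (3) below is therefore an instance of Poirier's bound, and the use of a growing set of moments to attain it is his idea.

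I go beyond that theory in two ways. First, Theorem 1 holds at every distribution in the model. It allows errors without densities, infinite information, and an observational sample of larger order than the experiment, and its risk and coverage guarantees are locally uniform. Second, a general bound does not say how large the gain is. Theorems 2 and 3 give a distribution-free minimum gain and a sharp maximum gain. To my knowledge, neither has a counterpart in the literature.

Several other ideas are borrowed. Higher moments across environments are used for identification by Rigobon (2003) and Kivva et al. (2025). Hansen et al. (2010) and Saengkyongam et al. (2022) exploit the independence of instruments in estimation. The variational definition of information follows Huber (1964), and adaptation without regularity conditions goes back to Stone (1975) for the symmetric location model. I regularize the weighting matrix in the spirit of Carrasco and Florens (2000), and I measure minimax risk over neighborhoods as in Koshevnik and Levit (1976).

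## 3 Setup

The outcome satisfies

$$
Y_i=\beta_1X_i+\beta_2'Z_i+U_i ,
$$

where $X_i$ is a scalar treatment, $Z_i\in\mathbb R^d$ is observed, and $U_i$ is unobserved. The target is $\beta_1$. Write $W_i=Y_i-\beta_1X_i$ for the untreated outcome.

There are two independent i.i.d. samples: an experimental one of size $n=n_E$ and an observational one of size $n_O$. Subscripts $E$ and $O$ indicate the population in which a moment is computed. As $n\to\infty$,

$$
\pi_n=\frac{n_O}{n_E+n_O}\to\pi_O\in(0,1].
$$

### 3.1 Assumptions

**Assumption 1 (Common population).** The vector $(Z,U)$ has the same distribution in both samples. In the experiment, $X$ is independent of $(Z,U)$, with mean $\mu$ and variance $v_E>0$. All variables have finite second moments.

The observational treatment may depend on $(Z,U)$ in any way. Let $\mathcal P$ be the set of pairs $P=(P_E,P_O)$ of distributions of $(Y,X,Z)$ that satisfy Assumption 1. The distance between two pairs is the larger of the two 2-Wasserstein distances, so convergence means weak convergence together with convergence of second moments. Let $B(P,\delta)$ be the ball of radius $\delta$ in $\mathcal P$.

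Let $\epsilon$ be the residual from the linear projection of $W$ on $(1,Z)$. The next assumption is Gui's Assumption 2 for independent units. I use it only for comparisons with (1).

**Assumption 2 (Homoscedasticity).** $E[\epsilon\mid Z]=0$ and $E[\epsilon^2\mid Z]=\sigma^2>0$.

Finally, let $\gamma$ be the slope in the observational projection of $X$ on $(1,Z)$, and define

$$
v_O=E_O(X-\mu)^2,\qquad m(W,Z)=E_O[X\mid W,Z]-\mu .
$$

## 4 Estimation Strategy

### 4.1 Intuition

For any bounded function $\phi$, Assumption 1 gives two restrictions at $b=\beta_1$:

$$
\operatorname{Cov}_E\big(X,\phi(Y-bX,Z)\big)=0,\qquad E_O\,\phi(Y-bX,Z)-E_E\,\phi(Y-bX,Z)=0 .
$$

For smooth $\phi$, their slopes in $b$ are $-v_EE[\phi_w]$ and $-E[m\phi_w]$, where $\phi_w$ is the derivative in the first argument.

Ignore boundedness for a moment. The choice $\phi=\epsilon Z$ gives Gui's additional moment, whose slope comes from the first stage. The choice $\phi=\epsilon^2$ has slope $-2\operatorname{Cov}_O(X,\epsilon)$. It is informative exactly when the observational regression of $Y$ on $(1,X,Z)$ is biased.

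To use every choice of $\phi$, let $\mathcal T$ be the space of real trigonometric polynomials in $(w,z)$ with rational frequencies, including constants. For a square-integrable function $a(W,Z)$, define

$$
\mathcal J(a)=\sup_{\phi\in\mathcal T}\big\{2E[a\,\phi_w]-\operatorname{Var}\phi\big\}\in[0,\infty]. \tag{2}
$$

Put $J=\mathcal J(1)$ and $K=\mathcal J(m)$. The information per experimental unit will be

$$
\mathcal I=v_EJ+\pi_OK . \tag{3}
$$

**Lemma 1.** *$\mathcal J(a)$ is finite if and only if there is a square-integrable $T_a(W,Z)$ such that, for almost every $z$,*

$$
E[a\,\psi'(W)\mid Z=z]=E[T_a\,\psi(W)\mid Z=z]\quad\text{for all }\psi\in C_c^\infty(\mathbb R). \tag{4}
$$

*In that case $\mathcal J(a)=ET_a^2$, and $E[a\phi_w]=E[T_a\phi]$ for all $\phi\in\mathcal T$. Moreover, $E[T_a\mid Z]=0$ and $E[T_aW\mid Z]=E[a\mid Z]$. In particular, $J>0$.*

When they exist, write $S=T_1$ and $T=T_m$. If $W$ has a conditional density $f$ given $Z$, then $S=-f_w/f$ and $T=-(mf)_w/f$. Thus $J$ is the usual Fisher information for location, while $K$ also measures how sharply the assignment responds to the unobservable.

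### 4.2 GMM

List the points of $\mathbb Q^{1+d}$ as $\omega_1,\omega_2,\dots$ with $|\omega_j|\le j$, and set $k=\lceil\log n\rceil$. Let $\Phi(w,z)$ collect the sines and cosines of $\omega_j'(w,z)$ for $j\le k$. Write $\Phi_i(b)=\Phi(Y_i-bX_i,Z_i)$, and let $A_i$ be $X_i$ clipped to $[-k,k]$. With $\mathbb E$ denoting a sample mean, the moments are

$$
\widehat g(b)=\begin{bmatrix}\mathbb E_E\big[(A-\mathbb E_EA)\,\Phi(b)\big]\\ \mathbb E_O\Phi(b)-\mathbb E_E\Phi(b)\end{bmatrix}.
$$

The estimator is computed in three steps.

1. Regress $Y$ on $(1,X)$ in the experiment to obtain the slope $\widetilde\beta$.
2. Let $\widehat\Sigma$ be the experimental sample covariance matrix of $\Phi(\widetilde\beta)$. Compute
$$
\widehat\Gamma=-\partial_b\widehat g(\widetilde\beta),\qquad \widehat\Omega=\operatorname{diag}\big(\widehat{\operatorname{Var}}_E(A)\,\widehat\Sigma,\ \widehat\Sigma/\pi_n\big),\qquad \widehat M=(\widehat\Omega+I/k)^{-1}.
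$$
3. Set
$$
\widehat{\mathcal I}=\widehat\Gamma'\widehat M\widehat\Gamma,\qquad \widehat\beta_1=\widetilde\beta+\widehat{\mathcal I}^{-1}\widehat\Gamma'\widehat M\,\widehat g(\widetilde\beta).
$$

If a denominator vanishes, the estimator may be defined arbitrarily. Since $\widehat M$ is block diagonal, $\widehat\beta_1$ is a weighted average of a within-experiment estimate and a between-sample estimate, as in Gui's weighting procedure.

## 5 Efficiency Gain

Let $\ell(t)$ be a bounded, continuous, nonnegative and nondecreasing function of $|t|$. The worst risk of an estimator $\check\beta$ near $P$ is

$$
\mathcal R_{n,\delta}(\check\beta)=\sup_{Q\in B(P,\delta)}E_Q\,\ell\big(\sqrt n\,(\check\beta-\beta_1(Q))\big).
$$

I use the convention $1/\infty=0$.

**Theorem 1.** *Let $P$ be any distribution satisfying Assumption 1.*

*(a) $\sqrt{n_E}\,(\widehat\beta_1-\beta_1)\Rightarrow N(0,1/\mathcal I)$ and $\widehat{\mathcal I}\to\mathcal I$ in probability. The asymptotic variance is therefore*

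$$
\mathbb V(\widehat\beta_1)=\frac1{n_E}\big[v_EJ+\pi_OK\big]^{-1}.
$$

*(b) For every sequence of estimators $\check\beta$,*

$$
\lim_{\delta\downarrow0}\liminf_{n}\mathcal R_{n,\delta}(\check\beta)\ \ge\ E\,\ell\big(N(0,1/\mathcal I)\big)\ =\ \lim_{\delta\downarrow0}\limsup_{n}\mathcal R_{n,\delta}(\widehat\beta_1).
$$

*(c) The interval $\widehat\beta_1\pm z_{1-\alpha/2}(n_E\widehat{\mathcal I})^{-1/2}$ has asymptotic coverage at least $1-\alpha$, uniformly over compact subsets of $\mathcal P$.*

The next result compares this variance with (1) under Gui's own assumptions. It does not follow from the moment $\phi=\epsilon^2$, whose value disappears as the kurtosis of $\epsilon$ grows. The proof uses the log density of the error in its place.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $c=\operatorname{Cov}_O(X,\epsilon)/\sigma$. Then*

$$
\mathbb V(\widehat\beta_1)\le\frac{\sigma^2}{n_E}\left[v_E+\pi_O\operatorname{Var}(\gamma'Z)+\frac{c^2}{4v_O/v_E+3/\pi_O}\right]^{-1}.
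$$

*The variance (1) is optimal if and only if $\epsilon$ is normal and independent of $Z$, and $E_O[X\mid Z,\epsilon]=\mu+\gamma'(Z-EZ)$.*

Call the samples *matched* if $X$ has the same mean and variance in both. This holds, for example, when the experiment draws treatments from their observational marginal distribution. Let $\mathcal E=\sigma^2\mathcal I/v_E$ be the efficiency ratio, and let $\rho=\operatorname{Corr}_O(X,\epsilon)$. For matched samples, Theorem 2 gives

$$
\mathcal E\ge1+\pi_O\big(R^2+\rho^2/7\big).
$$

If the error is not normal, some of this margin may also be available from a better analysis of the experiment alone. If the error is normal and independent of $Z$, least squares is efficient within the experiment, and the whole gain comes from combining the samples. In that case the gain can be found exactly. Let $H_j$ be the Hermite polynomials, orthonormal under $N(0,1)$.

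**Theorem 3.** *Suppose Assumption 1 holds and $\epsilon\sim N(0,\sigma^2)$ is independent of $Z$.*

*(a) With $m_j(Z)=E_O[(X-\mu)H_j(\epsilon/\sigma)\mid Z]$,*

$$
\sigma^2\mathcal I=v_E+\pi_O\sum_{j\ge0}(j+1)\,E\,m_j(Z)^2 .
$$

*For matched samples, $\mathcal E\ge1+\pi_O(R^2+2\rho^2)$. Equality holds if $(X,Z,\epsilon)$ is jointly normal in the observational population.*

*(b) Suppose the samples are matched and, in the observational population,*

$$
\epsilon/\sigma=\sqrt\kappa\,\xi+\sqrt{1-\kappa}\,\zeta,\qquad 0\le\kappa<1,
$$

*where $\xi$ and $\zeta$ are standard normal, $\xi$ is independent of $Z$, and $\zeta$ is independent of $(X,Z,\xi)$. Then*

$$
\mathcal E\le1+\pi_O\big[R^2+(1-R^2)\Lambda(\kappa)\big],\qquad \Lambda(\kappa)=\max_{j=0,1,2,\dots}(j+1)\kappa^j .
$$

*The bound is attained for every $\kappa$ and $R^2$. Moreover, $\Lambda(\kappa)=1$ if and only if $\kappa\le1/2$, and $(1-\kappa)\Lambda(\kappa)\to1/e$ as $\kappa\to1$.*

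Part (a) shows that the order $\rho^2$ of the margin in Theorem 2 cannot be improved, although I do not claim that $1/7$ is the best constant.

In part (b), $\xi$ is a signal that the algorithm sees and the analyst does not. If the signal explains at most half of the error variance, Theorem 1(b) extends Gui's 50% ceiling to all estimators and all assignment rules. If it explains more than half, some rule breaks the ceiling once $\pi_O$ is close to one.

## 6 Extension to Nonlinear Models

Gui also considers nonlinear outcome equations and leaves their variance formula open. Suppose that

$$
Y=h(X,Z;\theta)+W,\qquad\theta\in\mathbb R^p,
$$

where terms that depend only on $Z$ are absorbed in $W$. Impose Assumption 1 with $W$ in place of $U$, and include $|\theta-\theta'|$ in the distance between two models. Write $\dot h=\partial_\theta h$, and redefine

$$
m=E_O[\dot h\mid W,Z]-E_E[\dot h\mid Z].
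$$

**Assumption 3.** The function $h$ and its first two $\theta$-derivatives are continuous and bounded by a multiple of $1+|x|+|z|$, locally uniformly in $\theta$. A preliminary estimator $\widetilde\theta$ is $\sqrt n$-consistent along every sequence of models converging to the true one.

Define $\widehat\theta$ as in Section 4.2, starting from $\widetilde\theta$ and using the residuals $Y-h(X,Z;\theta)$. Now let $A$ collect the sines and cosines of the first $k$ rational multiples of $X$, and read the products involving $A$ or its covariance matrix as Kronecker products.

**Theorem 4.** *Suppose Assumptions 1 and 3 hold, $J<\infty$, $E_E[|\dot h|^2S^2]<\infty$, and $\mathcal J$ is finite at each coordinate of $m$. Let $T$ be the corresponding vector from Lemma 1. If*

$$
\mathcal I=E\big[\operatorname{Var}_E(\dot h\mid Z)\,S^2\big]+\pi_OE[TT']
$$

*is nonsingular, then $\sqrt{n_E}(\widehat\theta-\theta)\Rightarrow N(0,\mathcal I^{-1})$. For each $a\ne0$, Theorem 1(b) holds for the target $a'\theta$ and the estimator $a'\widehat\theta$, with variance $a'\mathcal I^{-1}a$.*

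## 7 Numerical Illustration

The numbers in this section are evaluations of the asymptotic formulas.

Gui's simulation design is jointly normal, with $\pi_O=0.95$, $R^2=0.6$ and $\rho^2=0.064/0.84$. Formula (1) gives a variance reduction of 36.3%, while Theorem 3(a) gives 41.7%. With $R^2=0.1$ and $\rho^2=0.7$ instead, the two reductions are 8.7% and 58.8%.

Table 2 reports the exact ceiling in Theorem 3(b), maximized over $R^2$ and $\pi_O$.

**Table 2: Largest variance reduction when the algorithm sees a share $\kappa$ of the error variance**

| $\kappa$ | $\le0.5$ | $2/3$ | $0.75$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|
| Efficiency ratio | 2 | 2.33 | 2.69 | 4.87 | 37.97 |
| Variance reduction | 50% | 57.1% | 62.8% | 79.5% | 97.4% |

A simple threshold rule already produces unbounded gains. Take matched samples with $X=\operatorname{sign}(\xi)$ in the observational population. Then $m_j=\kappa^{j/2}x_j$, where the $x_j$ are the Hermite coefficients of the sign function (see Appendix A.4). Sheppard's formula gives $\sum_j\kappa^jx_j^2=(2/\pi)\arcsin\kappa$. Multiplying by $\kappa$ and differentiating yields

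$$
\mathcal E=1+\pi_O\cdot\frac2\pi\left(\arcsin\kappa+\frac{\kappa}{\sqrt{1-\kappa^2}}\right).
$$

At $\kappa=1$ the series in Theorem 3(a) diverges, so $\widehat\beta_1$ converges faster than $n_E^{-1/2}$.

## 8 Conclusion

When an experiment and an observational study share a population, the value of the observational data depends on how treatment responds to unobserved characteristics as well as observed ones. This paper gives that value exactly at every distribution with finite second moments, together with an estimator that attains it. It also shows how much the variance (1) is guaranteed to improve and when the 50% ceiling is a true limit.

Two limitations matter in practice. First, the additional moments rely on the full distributional content of Assumption 1 and on an effect with no unobserved heterogeneity. Gui's estimator remains consistent under weaker covariance conditions, and an additive effect of this kind is not credible for binary outcomes such as clicks. Second, the results are asymptotic. The choice $k=\lceil\log n\rceil$ is convenient for the proofs, and I have not studied how to choose the moments in small experiments.

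## Appendix A: Proofs

### A.1 Proof of Lemma 1

The space $\mathcal T$ is dense in $L^2(W,Z)$. Indeed, a function orthogonal to $\mathcal T$ defines a finite signed measure whose Fourier transform vanishes at all rational points, and hence everywhere. Because $\mathcal T$ contains the constants, $\operatorname{Var}\phi$ can be replaced by $E\phi^2$ in (2).

Suppose $\mathcal J(a)<\infty$. Rescaling $\phi$ gives $(E[a\phi_w])^2\le\mathcal J(a)E\phi^2$. By the Riesz theorem, there is $T_a\in L^2$ with $E[a\phi_w]=E[T_a\phi]$ on $\mathcal T$. Density then gives $\mathcal J(a)=ET_a^2$.

The identity extends to all real frequencies by dominated convergence. By Fourier inversion in $w$, it extends to $\phi=\psi(w)e^{is'z}$ with $\psi\in C_c^\infty$. Uniqueness of the Fourier transform in $s$ gives (4) for each $\psi$. A countable $C^1$-dense family of such $\psi$ supplies a common null set.

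Conversely, suppose (4) holds. Take $\chi\in C_c^\infty$ equal to one near zero, replace $\psi(w)$ by $\psi(w)\chi(w/r)$, and let $r\to\infty$. This extends (4) to all smooth $\psi$ for which $\psi(W)$ and $\psi'(W)$ are conditionally square integrable.

Trigonometric $\psi$ give $E[a\phi_w]=E[T_a\phi]$ on $\mathcal T$, so $\mathcal J(a)<\infty$. The choices $\psi=1$ and $\psi(w)=w$ give the two conditional moments. If $J<\infty$, then $E[SW]=1$, so $J>0$. ∎

### A.2 Proof of Theorem 1

Steps 1–3 are carried out along an arbitrary sequence $P_n\to P$. In these steps, $\beta_1$ and population moments refer to $P_n$, while $v_E$, $J$, $K$ and $\mathcal I$ refer to $P$. Write $r_n$ for any term of order $O_p(k^Cn^{-1/2})$ for some constant $C$. Such a term is $o_p(1)$.

**Step 1: Expansion.** Let $\Sigma=\operatorname{Var}\Phi(W,Z)$, and define

$$
\Gamma=\begin{bmatrix}\operatorname{Cov}_E(A,X)\,E\Phi_w\\ E[m\Phi_w]\end{bmatrix},\qquad \Omega=\operatorname{diag}\big(\operatorname{Var}_E(A)\Sigma,\ \Sigma/\pi_n\big),\qquad M=(\Omega+I/k)^{-1}.
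$$

By independence, the experimental sample covariance of $X$ and $W$ is $O_p(n^{-1/2})$. The sample variance of $X$ tends to $v_E$, because $X^2$ is uniformly integrable along $P_n$. Hence $\widetilde\beta-\beta_1=O_p(n^{-1/2})$.

The entries of $A$, $\Phi$, $\Phi_w$ and $\Phi_{ww}$ are bounded by $k^2$. The second moments of $X$ are bounded, and $n/n_O=O(1)$. It follows that $\sup_b|\partial_b^2\widehat g(b)|=O_p(k^C)$. Chebyshev's inequality at $b=\beta_1$ and the mean value theorem give $\widehat\Gamma=\Gamma+r_n$ and $\widehat\Omega=\Omega+r_n$. Since $\|\widehat M\|\le k$ and $\|M\|\le k$, also $\widehat M=M+r_n$.

Define

$$
g_n=\begin{bmatrix}\mathbb E_E[(A-EA)(\Phi-E\Phi)]\\ \mathbb E_O\Phi-\mathbb E_E\Phi\end{bmatrix},\qquad \Phi=\Phi(W,Z).
$$

This differs from $\widehat g(\beta_1)$ by a product of two centered sample means. Taylor's theorem therefore gives

$$
\widehat g(\widetilde\beta)=g_n-\widehat\Gamma(\widetilde\beta-\beta_1)+r_n/\sqrt n . \tag{5}
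$$

By Assumption 1, $Eg_n=0$ and $n\operatorname{Var}g_n=\Omega$. The off-diagonal block vanishes because $A$ is independent of $\Phi$ in the experiment. The last block uses $1+n/n_O=1/\pi_n$.

**Step 2: Information.** Put

$$
\mathcal I_n=\Gamma'M\Gamma=\max_\lambda\big\{2\lambda'\Gamma-\lambda'\Omega\lambda-|\lambda|^2/k\big\}.
$$

If $\lambda$ stacks the coefficients of two trigonometric polynomials $\psi$ and $\pi_n\phi$, then

$$
2\lambda'\Gamma-\lambda'\Omega\lambda=2\operatorname{Cov}_E(A,X)E\psi_w-\operatorname{Var}_E(A)\operatorname{Var}\psi+\pi_n\big\{2E_O[(X-\mu)\phi_w]-\operatorname{Var}\phi\big\}. \tag{6}
$$

Fix $\psi,\phi\in\mathcal T$. Up to constants, they lie in the span of $\Phi$ for large $n$, and $|\lambda|^2/k\to0$. Uniform integrability gives $\operatorname{Cov}_E(A,X)\to v_E$ and $\operatorname{Var}_E(A)\to v_E$. The other moments in (6) converge to their values under $P$. Taking the supremum over $\psi$ and $\phi$ after the limit gives

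$$
\liminf_n\mathcal I_n\ge\mathcal I>0. \tag{7}
$$

**Step 3: Limit distribution.** By Step 1 and (7), $\widehat{\mathcal I}/\mathcal I_n\to1$ in probability. Substituting (5) into the definition of $\widehat\beta_1$ gives

$$
\sqrt{n\widehat{\mathcal I}}\,(\widehat\beta_1-\beta_1)=\sqrt{n/\mathcal I_n}\;\Gamma'Mg_n+o_p(1).
$$

The leading term is a sum of independent centered variables, each bounded by $O(k^Cn^{-1/2})$. Its variance is

$$
s_n^2=\Gamma'M\Omega M\Gamma/\mathcal I_n\le1 .
$$

Along any subsequence with $s_n\to s$, it converges to $N(0,s^2)$. This follows from Lindeberg's theorem if $s>0$ and from Chebyshev's inequality if $s=0$.

Since $P_n\to P$ was arbitrary, part (c) follows by taking convergent subsequences in a compact set. By (7), the limiting risk along every such sequence is at most $E\ell(N(0,1/\mathcal I))$. A diagonal argument gives the upper bound for $\widehat\beta_1$ in (b). Part (a) also follows when $\mathcal I=\infty$.

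Now let $P_n=P$ and $\mathcal I<\infty$. We have $(E\psi_w)^2\le J\operatorname{Var}\psi$ and $\operatorname{Cov}_E(A,X)^2\le v_E\operatorname{Var}_E(A)$. Hence (6) is at most $v_EJ+\pi_nK$ for every $\lambda$. At $\lambda=M\Gamma$, this reads

$$
(2-s_n^2)\,\mathcal I_n\le\mathcal I+o(1).
$$

Together with (7) and $s_n\le1$, it forces $\mathcal I_n\to\mathcal I$ and $s_n\to1$. This proves (a).

**Step 4: Lower bound.** The bound is trivial if $\mathcal I=\infty$, so assume $\mathcal I<\infty$. I use three standard facts.

- A family of densities whose square roots are continuously differentiable in the parameter, and whose Fisher information is finite and continuous, is differentiable in quadratic mean (van der Vaart 1998, Lemma 7.6).
- This property passes to the distribution of any statistic. The new score is the conditional expectation of the old one (ibid., Lemma 25.34).
- Independent samples from such families are locally asymptotically normal (ibid., Theorem 7.2). If their total information at $t=0$, divided by $n$, tends to $I_0\in(0,\infty)$, then every estimator of $t$ has limit inferior of worst risk at least $E\ell(N(0,1/I_0))$ over any neighborhood of zero (van der Vaart and Wellner 1996, Theorem 3.11.5).

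Fix $0<\tau<\delta$. Independently draw $(X^o,W,Z)$ from the observational population, $X$ from the experimental design, and $\nu\sim N(0,\tau^2)$. Put $W^\tau=W+\nu$. Then

$$
\begin{aligned}
S^\tau&:=E[\nu\mid W^\tau,Z]/\tau^2=E[S\mid W^\tau,Z],\\
T^\tau&:=E[(X^o-\mu)\nu\mid W^\tau,Z]/\tau^2=E[T\mid W^\tau,Z].
\end{aligned} \tag{8}
$$

To check the second line, take the inner product of each side with $\phi(W^\tau,Z)$, where $\phi\in\mathcal T$. The left side gives $E[(X^o-\mu)\phi_w(W^\tau,Z)]$ by Gaussian integration by parts in $\nu$. The right side gives the same value by Lemma 1, applied conditionally on $\nu$. Density of $\mathcal T$ gives equality, and the first line is proved in the same way.

By Jensen's inequality, $E(S^\tau)^2\le J$ and $E(T^\tau)^2\le K$. Also $ET^\tau=0$, and $S^\tau\ne0$ by Lemma 1 applied to $W^\tau$.

Choose $\phi\in\mathcal T$ with $E\phi(W^\tau,Z)=0$, and set $q=(1-\pi_O)\phi$. For small $t$, reweight the joint distribution by $1+tq(W^\tau,Z)$. Under the reweighted distribution, let

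$$
Q_O^t=\text{law of }\big(\beta_1X^o+W^\tau,\ X^o,\ Z\big),\qquad Q_E^t=\text{law of }\big((\beta_1+t)X+W^\tau-tX^o,\ X,\ Z\big).
$$

In both samples, the outcome minus $\beta_1+t$ times the treatment is $W^\tau-tX^o$. The treatment $X$ is independent of the pair formed by this variable and $Z$. Thus $Q^t\in\mathcal P$, its causal effect is $\beta_1+t$, and $Q^t\in B(P,\delta)$ for small $t$.

The observational family has score $q$. It does not depend on $t$ when $\pi_O=1$.

For the experimental family, put $\widetilde Y=Y-\beta_1X$ and $\Delta=X-X^o$. Relative to the original law of $(X,X^o,W,Z)$ times Lebesgue measure, the vector $(X,X^o,W,Z,\widetilde Y)$ has density

$$
\varphi_\tau(\widetilde Y-t\Delta-W)\,\{1+tq(\widetilde Y-t\Delta,Z)\},
$$

where $\varphi_\tau$ is the $N(0,\tau^2)$ density. Its score is

$$
\frac{\Delta\nu}{\tau^2}+\frac{q-t\Delta q_w}{1+tq}.
$$

The functions $q$ and $q_w$ are bounded and $E\Delta^2<\infty$, so the information is finite and continuous near zero. By the first two facts and (8), the score of the observed experimental data at $t=0$ is

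$$
(X-\mu)S^\tau-T^\tau+q .
$$

The total information of the two samples, divided by $n$, therefore tends to

$$
\begin{aligned}
I_0&=v_EE(S^\tau)^2+E\big(T^\tau-(1-\pi_O)\phi\big)^2+\pi_O(1-\pi_O)E\phi^2\\
&=v_EE(S^\tau)^2+\pi_OE(T^\tau)^2+(1-\pi_O)E(T^\tau-\phi)^2\\
&\le\mathcal I+E(T^\tau-\phi)^2 .
\end{aligned}
$$

The last term can be made arbitrarily small by the choice of $\phi$. The third fact now gives the lower bound in (b) for every $\delta>0$. ∎

*Remark.* If $W$ already contains an independent normal component, as in Theorem 3(b), that component can serve as $\nu$. The path then passes through $P$, and the lower bound holds on the usual $n^{-1/2}$-neighborhoods.

### A.3 Proof of Theorem 2

Rescale $Y$ so that $\sigma=1$. We may assume that $J$ and $K$ are finite, since otherwise $\mathbb V(\widehat\beta_1)=0$. Put

$$
m_0=E[m\mid Z],\qquad D_1=S-\epsilon,\qquad D_2=T-m_0\epsilon .
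$$

Lemma 1 gives $E[S\epsilon\mid Z]=1$ and $E[T\epsilon\mid Z]=m_0$. Thus $D_1$ and $D_2$ are conditionally orthogonal to $\epsilon$, and

$$
\mathcal I=v_E+\pi_OEm_0^2+v_EED_1^2+\pi_OED_2^2 . \tag{9}
$$

Linear projection gives $Em_0^2\ge\operatorname{Var}(\gamma'Z)$, with equality only if $m_0=\gamma'(Z-EZ)$. It remains to bound the last two terms of (9) from below.

Condition on $Z=z$, and write $E_z$ and $\|\cdot\|_z$ for the conditional mean and $L^2$ norm. By (4), the distributional derivative of the conditional law of $\epsilon$ is $-S$ times that law. This derivative is a finite measure, so the law has a density $f$. It follows that $f$ is absolutely continuous, with $f'=-Sf$.

Let $\widetilde m=m-m_0$. By (4) again, $\widetilde mf$ has an absolutely continuous version with derivative $-\widetilde Tf$, where

$$
\widetilde T=T-m_0S=D_2-m_0D_1 .
$$

Both $f$ and $\widetilde mf$ are integrable with integrable derivatives, so they vanish at infinity. I claim that

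$$
|E_z[\widetilde m\epsilon]|\le\|\widetilde m\|_z\|D_1\|_z+\sqrt3\,\|\widetilde T\|_z . \tag{10}
$$

If $\|D_1\|_z>1$, the claim follows from $|E_z[\widetilde m\epsilon]|\le\|\widetilde m\|_z$.

Suppose instead that $\|D_1\|_z\le1$. Then $\|S\|_z^2\le2$, and

$$
\sup f\le\tfrac12\int|f'|=\tfrac12E_z|S|\le2^{-1/2}.
$$

Hence $L=-\log(\sqrt2f(\epsilon))$ is nonnegative. By Cauchy–Schwarz,

$$
E_ze^{L/2}=2^{-1/4}\int\sqrt f\le2^{-1/4}\left(\int(1+u^2)f(u)\,du\int\frac{du}{1+u^2}\right)^{1/2}=2^{-1/4}\sqrt{2\pi}<2.11 .
$$

The minimum of $(e^x-1)/x^2$ over $x>0$ is $1.544\ldots$, so $x^2\le\frac23(e^x-1)$ for $x\ge0$. Taking $x=L/2$ gives $E_zL^2\le\frac83(1.11)<3$.

For $\eta>0$, let $L_\eta=\log\{(2^{-1/2}+\eta)/(f+\eta)\}$. This function is bounded and absolutely continuous, with $0\le L_\eta\le L$ and $L_\eta'=Sf/(f+\eta)$. Integration by parts gives

$$
E_z\big[\widetilde mSf/(f+\eta)\big]=E_z[\widetilde TL_\eta].
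$$

Letting $\eta\to0$, dominated convergence yields $E_z[\widetilde mS]=E_z[\widetilde TL]$. Therefore

$$
E_z[\widetilde m\epsilon]=E_z[\widetilde TL]-E_z[\widetilde mD_1],
$$

and Cauchy–Schwarz proves (10).

Since $\|\widetilde m\|_z+\sqrt3|m_0|\le2\|m\|_z$, inequality (10) implies

$$
|E_z[\widetilde m\epsilon]|\le2\|m\|_z\|D_1\|_z+\sqrt3\|D_2\|_z .
$$

Now $c=E[\widetilde m\epsilon]$ and $Em^2\le v_O$. Averaging over $z$ and applying Cauchy–Schwarz twice gives

$$
c^2\le\Big(2\sqrt{v_OED_1^2}+\sqrt{3ED_2^2}\Big)^2\le\Big(\frac{4v_O}{v_E}+\frac3{\pi_O}\Big)\big(v_EED_1^2+\pi_OED_2^2\big).
$$

With (9), this proves the variance bound.

By (9), the variance (1) is optimal only if $D_1=D_2=0$ and $m_0=\gamma'(Z-EZ)$. Then $f'(u)=-uf(u)$, so $f$ is standard normal for almost every $z$. Also $\widetilde T=0$, so $\widetilde mf$ is constant, and hence zero. These are the stated conditions.

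Conversely, under those conditions (4) holds with $S=\epsilon$ and $T=m_0\epsilon$. Then (9) reduces to the bracket in (1). ∎

### A.4 Proof of Theorem 3

Set $\sigma=1$.

**(a)** Suppose $K<\infty$. As shown in A.1, (4) extends to polynomials. Since $H_{j+1}'=\sqrt{j+1}\,H_j$,

$$
E[TH_{j+1}(\epsilon)\mid Z]=\sqrt{j+1}\,m_j(Z),\qquad E[T\mid Z]=0 .
$$

Parseval's identity gives $K=\sum_j(j+1)Em_j^2$.

Conversely, if this series converges, define $T=\sum_j\sqrt{j+1}\,m_j(Z)H_{j+1}(\epsilon)$. It satisfies (4), because $E[H_j\psi']=\sqrt{j+1}\,E[H_{j+1}\psi]$ under the standard normal distribution. Hence $K<\infty$, and the formula for $K$ holds in all cases. The same argument with $1$ in place of $m$ gives $J=1$.

For matched samples, $Em_0^2\ge R^2v_E$ and $Em_1^2\ge(Em_1)^2=\rho^2v_E$. Under joint normality, $m=\gamma'(Z-EZ)+\rho\sqrt{v_E}\,\epsilon$. Both inequalities are then equalities, and all other coefficients vanish.

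**(b)** Let $x_j(Z)=E_O[(X-\mu)H_j(\xi)\mid Z]$. Mehler's formula gives

$$
E[H_j(\epsilon)\mid X,Z,\xi]=\kappa^{j/2}H_j(\xi),
$$

so $m_j=\kappa^{j/2}x_j$. Bessel's inequality gives $\sum_jEx_j^2\le v_E$, and projection gives $Ex_0^2\ge R^2v_E$. Since $\Lambda\ge1$,

$$
K=\sum_j(j+1)\kappa^jEx_j^2\le Ex_0^2+\Lambda\,(v_E-Ex_0^2)\le v_E\big[R^2+(1-R^2)\Lambda\big].
$$

Comparing consecutive terms shows that $(j+1)\kappa^j$ is maximized at $j^*=\lfloor\kappa/(1-\kappa)\rfloor$. To attain the bound, take $Z\sim N(0,1)$ and the observational rule

$$
X=\begin{cases}RZ+\sqrt{1-R^2}\,H_{j^*}(\xi)&\text{if }j^*\ge1,\\ RZ+\sqrt{1-R^2}\,H_2(Z)&\text{if }j^*=0.\end{cases}
$$

Draw the experimental treatment from the same marginal distribution. Both inequalities are then equalities.

If $\kappa\le1/2$, then $\Lambda=1$ because $j+1\le2^j$. If $\kappa>1/2$, then $\Lambda\ge2\kappa>1$. Finally, as $\kappa\to1$, we have $(1-\kappa)(j^*+1)\to1$ and $\kappa^{j^*}\to1/e$. ∎

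### A.5 Proof of Theorem 4

**Upper bound.** Assumption 3 supplies the preliminary rate and the moment bounds used in Step 1 of A.2. The expansion (5) therefore holds, with $\Gamma$ now having $p$ columns.

Fix $u\in\mathbb R^p$, and let $\bar h=E_E[\dot h\mid Z]$. The first block of a coefficient vector $\lambda$ represents a function

$$
\Psi=\sum_l\big(a_l(X)-Ea_l\big)\big(\psi_l(W,Z)-E\psi_l\big),
$$

where the $a_l$ and $\psi_l$ are trigonometric polynomials. The second block represents $\pi_n\phi$. The analogue of (6) is

$$
2\lambda'\Gamma u-\lambda'\Omega\lambda=2E_E[u'\dot h\,\Psi_w]-E_E\Psi^2+\pi_n\big\{2(E_O-E_E)[u'\dot h\,\phi_w]-\operatorname{Var}\phi\big\}.
$$

For fixed polynomials, these moments are continuous in the model and in $u$. At the true model, Lemma 1 and $E[\Psi\mid W,Z]=0$ give

$$
E_E[u'\dot h\,\Psi_w]=E_E[u'(\dot h-\bar h)S\,\Psi],\qquad (E_O-E_E)[u'\dot h\,\phi_w]=E[u'T\phi].
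$$

The function $u'(\dot h-\bar h)S$ has conditional mean zero given $X$, and also given $(W,Z)$. It therefore lies in the $L^2$ closure of the functions $\Psi$. The supremum of the limiting objective over $\Psi$ and $\phi$ is thus $u'\mathcal Iu$.

As in Step 2, $\liminf u_n'\mathcal I_nu_n\ge u'\mathcal Iu$ whenever $u_n\to u$. By compactness of the unit sphere, $\mathcal I_n\succeq\mathcal I-o(1)I$.

Let $B_n=\Gamma'M\Omega M\Gamma$, so that $B_n\preceq\mathcal I_n$. By (5),

$$
\sqrt n(\widehat\theta-\theta)=\sqrt n\,\mathcal I_n^{-1}\Gamma'Mg_n+o_p(1).
$$

The leading term has uniformly negligible summands. Its variance is $\mathcal I_n^{-1}B_n\mathcal I_n^{-1}\preceq\mathcal I^{-1}+o(1)I$, which gives the upper risk bound.

At the fixed model, the choice $\lambda=M\Gamma u$ gives $2\mathcal I_n-B_n\preceq\mathcal I+o(1)I$. Hence $\mathcal I_n$ and $B_n$ both tend to $\mathcal I$, and the normal limit follows.

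**Lower bound.** Take $u=\mathcal I^{-1}a/(a'\mathcal I^{-1}a)$, so that $a'u=1$. In Step 4, replace $\beta_1x$ by $h(x,Z;\theta)$, and replace $tx$ by $h(x,Z;\theta+tu)-h(x,Z;\theta)$, for both $x=X$ and $x=X^o$.

The resulting path stays in the model and has target $a'\theta+t$. The bound on $\dot h$ keeps its information finite and continuous. Its observational score is $q$, and its experimental score is

$$
u'(\dot h-\bar h)S^\tau-u'T^\tau+q,
$$

where $S^\tau=E[S\mid W^\tau,Z]$ and $T^\tau=E[T\mid W^\tau,Z]$, as in (8). By Jensen's inequality, the limiting information is at most

$$
u'\mathcal Iu+E(u'T^\tau-\phi)^2 .
$$

The last term can be made arbitrarily small, and $u'\mathcal Iu=1/(a'\mathcal I^{-1}a)$. The minimax theorem quoted in Step 4 completes the proof. ∎

## References

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16.

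Graham, E., Carone, M. and Rotnitzky, A. (2024). Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973.

Gui, G. Z. (2024). Combining observational and experimental data to improve efficiency using imperfect instruments. *Marketing Science*. arXiv:2010.05117.

Hansen, C., McDonald, J. B. and Newey, W. K. (2010). Instrumental variables estimation with flexible distributions. *Journal of Business & Economic Statistics* 28.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35.

Kallus, N., Puli, A. M. and Shalit, U. (2018). Removing hidden confounding by experimental grounding. arXiv:1810.11646.

Kivva, Y., Akbari, S., Salehkaleybar, S. and Kiyavash, N. (2025). Causal effect identification in heterogeneous environments from higher-order moments. arXiv:2506.11756.

Koshevnik, Yu. A. and Levit, B. Ya. (1976). On a non-parametric analogue of the information matrix. *Theory of Probability and Its Applications* 21.

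Li, H. H. (2024). Efficient estimation and data fusion under general semiparametric restrictions on outcome mean functions. arXiv:2406.06941.

Li, S. and Luedtke, A. (2023). Efficient estimation under data fusion. *Biometrika* 110.

Poirier, A. (2017). Efficient estimation in models with independence restrictions. *Journal of Econometrics* 196.

Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics* 85.

Saengkyongam, S., Henckel, L., Pfister, N. and Peters, J. (2022). Exploiting independent instruments: Identification and distribution generalization. arXiv:2202.01864.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics* 3.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

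Yang, S. et al. (2020). Data fusion methods for the heterogeneity of treatment effect and confounding function. arXiv:2007.12922.
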